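# Sparse Nonlinear Regression: The Exact Error of Stationary Points under Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the accuracy of the stationary points of $\ell_1$-regularized least squares in the model $y=f(x^\top\beta^*)+\epsilon$, where $f$ is known and $\beta^*\in\mathbb R^d$ is $s$-sparse. Yang, Wang, Liu, Eldar and Zhang (2015) assert that all stationary points attain the optimal rate $\sqrt{s\log d/n}$ whenever $f'$ is continuous and lies between two positive constants. We show that this is false even for Gaussian covariates and noise, and we find the exact replacement. Suppose that $d\ge n$ and that $f'$ has modulus of continuity $\omega$. Under the best tuning above the noise level, the worst-case error of a stationary point is of order

$$\sqrt{\frac sn}\,\Big(\sqrt{\log d}+\int_0^{\sqrt{n/s}}\omega\big(e^{-u^2}\big)\,du\Big).$$

For each $\omega$, one explicit link attains this bound at all large sample sizes, and it does so at local minimizers. Every Hölder continuous derivative gives the optimal rate. The critical modulus is $\{\log(1/h)\log\log(1/h)\}^{-1/2}$.

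## 1 Introduction

We consider $n$ independent observations from the model

$$y=f(x^\top\beta^*)+\epsilon, \tag{1.1}$$

where $\beta^*\in\mathbb R^d$ has at most $s$ nonzero entries and $d\ge n$. The link $f$ is known and continuously differentiable, with $0<a\le f'\le b$. Yang et al. (2015) estimate $\beta^*$ through the objective

$$\phi(\beta)=L(\beta)+\lambda\|\beta\|_1,\qquad L(\beta)=\frac1{2n}\sum_{i=1}^n\big[y_i-f(x_i^\top\beta)\big]^2. \tag{1.2}$$

Since $\phi$ is nonconvex, a descent method is only guaranteed to find a *stationary point*, that is, a vector $\widehat\beta$ with $-\nabla L(\widehat\beta)\in\lambda\,\partial\|\widehat\beta\|_1$. The main theorem of Yang et al. states that every such point has error $O(\sqrt{s\log d/n})$, with no further condition on $f$. Their leading example is a design with independent sub-Gaussian rows. We determine for which moduli of continuity of $f'$ this guarantee is possible under such designs, and what the best guarantee is otherwise.

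### 1.1 Main Results

Let $\omega$ be a modulus of continuity of $f'$, and define

$$J_\omega(t)=\int_0^t\omega\big(e^{-u^2}\big)\,du,\qquad R_\omega(k)=\sqrt{k/n}\cdot J_\omega\big(\sqrt{n/k}\big), \tag{1.3}$$

$$k_\omega(\lambda)=\sup\big\{k>0:\ R_\omega(k)\ge\lambda\sqrt k\big\}, \tag{1.4}$$

with $\sup\emptyset=0$. For every $\lambda\ge C\sqrt{\log d/n}$, we prove that the worst-case $\ell_2$-error of a stationary point under Gaussian design lies between

$$c\lambda\sqrt{s+k_\omega(C\lambda)}\qquad\text{and}\qquad C\lambda\sqrt{s+k_\omega(c\lambda)}.$$

The constants do not depend on $\omega$. The quantity $k_\omega(\lambda)$ measures how many false positives the roughness of the link can sustain. Optimizing over $\lambda$ gives the rate $\sqrt{s\log d/n}+R_\omega(s)$. This equals the minimax rate throughout the regime $d\ge n$ if and only if

$$J_\omega(t)=O\big(\sqrt{\log t}\big)\quad\text{as }t\to\infty. \tag{1.5}$$

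When (1.5) fails, the loss can be severe. Take $s=1$, $d=n$ and the tuning of Yang et al. For one fixed link satisfying their assumptions, there is with high probability a local minimizer whose error is of order $1/\sqrt{\log n}$. The asserted bound is $\sqrt{\log n/n}$.

### 1.2 Related Work

Loh and Wainwright (2015) bound the error of all stationary points of regularized $M$-estimators under restricted strong convexity. Elsener and van de Geer (2019) obtain sharp oracle inequalities under a related empirical process condition. The closest results to our upper bound are those of Mei, Bai and Montanari (2018). They treat the nonlinear square loss for sparse binary regression, with a link that has three bounded derivatives and a norm constraint on $\beta$. Foster, Sekhari and Sridharan (2018) treat links with two bounded derivatives. They also show that dimension-free uniform convergence of gradients fails for the ReLU.

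On the negative side, Auer, Herbster and Warmuth (1996) construct data sets on which a single neuron has exponentially many local minima. Zhang, Wainwright and Jordan (2017) exhibit inaccurate local minima of penalized linear regression on specially constructed designs. McRae and Zhang (2026) give sharp counterexamples for the nonconvex matrix Lasso. In our lower bound the model is correctly specified and the covariates and noise are standard Gaussian. Only the link is constructed.

The integral $J_\omega$ is the one used by Fernique (1964) and Dudley (1967) to study the continuity of Gaussian processes.

### 1.3 Main Contribution

We make two contributions. First, we prove the optimal rate for all stationary points under (1.5), with no constraint on $\beta$ and no bound on $\|\beta^*\|_2$. This condition is much weaker than Hölder continuity of $f'$ of any order. Second, we prove a matching lower bound for every modulus and every $\lambda$ above the noise level. To our knowledge, it is the first sharp lower bound showing how the regularity of a link affects the local minimizers of a correctly specified model with random design.

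**Organization of the rest of this paper** Section 2 defines the link classes and the least favorable link. The theorems are stated in §3, compared with earlier work in §4, and evaluated on examples in §5. We prove them in §6 and conclude in §7. The appendix contains the proofs of the lemmas.

## 2 Rough Links and Spurious Local Minimizers

In this section we introduce the objects that appear in our bounds and describe the idea of the construction.

### 2.1 Link Classes

Fix $0<a<b$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. Let $\mathcal F_\omega$ be the class of continuously differentiable functions with

$$f(0)=0,\qquad a\le f'\le b,\qquad |f'(u)-f'(v)|\le(b-a)\,\omega(|u-v|).$$

We normalize the noise level to one. A general level $\sigma$ reduces to this case on dividing $y,\beta,\lambda$ by $\sigma$ and replacing $f$ and $\omega$ by $f(\sigma\,\cdot)/\sigma$ and $\omega(\sigma\,\cdot)$.

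A change of variables gives $R_\omega(k)=\int_0^1\omega(e^{-nt^2/k})\,dt$. Hence $R_\omega$ is continuous and nondecreasing, and $\omega(e^{-n/k})\le R_\omega(k)\le1$. By (1.3), $R_\omega(k)/\sqrt k$ is nonincreasing. It follows that $k_\omega(\lambda)\le\lambda^{-2}$ and that

$$\lambda\sqrt k\le R_\omega(k)\le\lambda\sqrt{k_\omega(\lambda)}\qquad\text{for }0<k\le k_\omega(\lambda). \tag{2.1}$$

### 2.2 A Least Favorable Link

For $j\ge1$, set

$$h_j=2^{-16^j},\qquad A_j=\frac{b-a}4\Big[\omega(h_j)-\omega(h_{j+1})-h_j^{1/2}\Big]_+ .$$

We define the lacunary series

$$f_\omega(t)=\frac{a+b}2\,t+\sum_{j\ge1}A_jh_j\sin(t/h_j). \tag{2.2}$$

This link belongs to $\mathcal F_\omega$ (Lemma 6) and does not depend on $n,d,s$ or $\lambda$.

The intuition is as follows. At a wrong $k$-sparse vector $\beta^\circ$, the objective has slope about $\|\beta^\circ-\beta^*\|_2+\lambda\sqrt k$. A tiny neighborhood of $\beta^\circ$ contains about $h_j^{-ck}$ points whose phase vectors $(x_i^\top\beta/h_j)_{i\le n}$ are nearly pairwise independent modulo $2\pi$. By choosing among them, we can correlate the phases with the noise at strength $\tau_j\asymp\min\{1,4^j\sqrt{k/n}\}$.

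This freedom has two uses. The $j$th term of (2.2) can cancel an amount of order $A_j\tau_j$ of the slope. Alternatively, it can form a well of radius $h_j$ whose walls have slope of that order. We cancel the slope one scale at a time, until a well is steep enough to contain a local minimizer. The total slope that can be absorbed is of order $\sum_jA_j\tau_j$, which matches $R_\omega(k)$.

## 3 Theoretical Results

Throughout, $c$ and $C$ denote positive constants that depend only on $a,b$ and, where it appears, on $\kappa$ below. Their values may change between occurrences. We write $X$ for the design matrix, $\langle u,v\rangle_n=u^\top v/n$, and $\|u\|_n^2=\langle u,u\rangle_n$.

### 3.1 Upper Bound for All Stationary Points

The upper bound holds for fixed designs that satisfy the following condition.

**Assumption 1.** `Sparse-Spectrum`$(\kappa)$. Let $\kappa\in(0,1/2]$ and $m=\lfloor\kappa n/\log d\rfloor$. Every $2m$-sparse vector $v$ satisfies

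$$\kappa\|v\|_2^2\le\|Xv\|_n^2\le\kappa^{-1}\|v\|_2^2 .$$

The noise variables are independent, centered and sub-Gaussian with variance proxy one.

Suppose the rows of $X$ are i.i.d. sub-Gaussian and their covariance has eigenvalues bounded away from zero and infinity. Then the design condition holds for a small constant $\kappa$, except with probability exponentially small in $n$. This follows from Theorem 5.39 of Vershynin (2010) and a union bound over at most $e^{2\kappa n}$ supports. The condition involves sparse eigenvalues of higher order than the fixed-design assumption of Yang et al.

**Theorem 1.** There are constants $c,C$ for which the following holds. Suppose that Assumption 1 holds, $f\in\mathcal F_\omega$, $d\ge n\ge C$ and $1\le s\le cn/\log d$. With probability at least $1-C/n$, for every $\lambda\ge C\sqrt{\log d/n}$, every stationary point $\widehat\beta$ of (1.2) satisfies

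$$\|\widehat\beta\|_0\le C\bar s,\qquad\|\widehat\beta-\beta^*\|_2\le C\lambda\sqrt{\bar s},\qquad\|\widehat\beta-\beta^*\|_1\le C\lambda\bar s,$$

where $\bar s=s+k_\omega(c\lambda)$.

Thus roughness acts as an increase of the sparsity from $s$ to $\bar s$.

### 3.2 Lower Bound for Local Minimizers

We prove the lower bounds in the standard Gaussian model.

**Assumption 2.** `Gaussian-Model`. The entries of $X$ and of $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ are independent $N(0,1)$ variables.

The next theorem shows that the location of a spurious local minimizer can be prescribed in advance.

**Theorem 2.** There are constants $c,C$ for which the following holds. Suppose that Assumption 2 holds, $f=f_\omega$, $d\ge n\ge C$ and $\lambda\ge C\sqrt{\log d/n}$. Let $\beta^\circ$ be a deterministic vector with $k\ge2$ nonzero entries, each of absolute value at least $1/n$, whose support contains that of $\beta^*$. Suppose that

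$$\|\beta^\circ-\beta^*\|_2+\lambda\sqrt k\le c\,R_\omega(k). \tag{3.1}$$

Then, with probability at least $1-C/n$, the objective $\phi$ has a local minimizer $\widehat\beta\in\mathbb R^d$ with

$$\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^\circ)\qquad\text{and}\qquad\|\widehat\beta-\beta^\circ\|_2\le n^{-10}.$$

In particular, the false positives and their signs can be chosen freely. Combining this with the usual shrinkage bias, we match Theorem 1 at each value of $\lambda$.

**Theorem 3.** There are constants $c,C$ for which the following holds. Suppose that Assumption 2 holds, $f=f_\omega$, $d\ge n\ge C$, $1\le s\le cn/\log d$ and $\lambda\ge C\sqrt{\log d/n}$. Let $\beta^*$ have $s$ nonzero entries, each of absolute value at least $\lambda/b^2$. With probability at least $1-C/n$, some local minimizer $\widehat\beta$ of $\phi$ satisfies

$$\|\widehat\beta-\beta^*\|_2\ge c\lambda\sqrt{s+k_\omega(C\lambda)},\qquad\|\widehat\beta-\beta^*\|_1\ge c\lambda\,\big[s+k_\omega(C\lambda)\big].$$

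If $k_\omega(C\lambda)\ge2s$, this holds for every $s$-sparse $\beta^*$, and one can take $\|\widehat\beta\|_0=\lfloor k_\omega(C\lambda)\rfloor$.

Since these points are local minimizers, imposing higher-order optimality conditions cannot improve Theorem 1.

### 3.3 The Exact Rate

A larger $\lambda$ removes spurious points but adds bias. The following theorem gives the best tradeoff.

**Theorem 4.** Suppose that Assumption 2 holds, $d\ge n\ge C$ and $1\le s\le cn/\log d$. Let

$$r=\sqrt{s\log d/n}+R_\omega(s).$$

(i) Let $\lambda$ be a sufficiently large constant multiple of $r/\sqrt s$. For each $f\in\mathcal F_\omega$ and each $s$-sparse $\beta^*$, with probability at least $1-C/n$, all stationary points satisfy $\|\widehat\beta-\beta^*\|_2\le Cr$.

(ii) Let $f=f_\omega$. For each $\lambda\ge C\sqrt{\log d/n}$ there is an $s$-sparse $\beta^*$ such that, with probability at least $1-C/n$, some local minimizer satisfies $\|\widehat\beta-\beta^*\|_2\ge cr$.

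(iii) The ratio $r/\sqrt{s\log d/n}$ is bounded over all such $(n,d,s)$ if and only if (1.5) holds.

## 4 Connection to Prior Work

Gaussian designs satisfy the assumptions of Theorem 1 of Yang et al. (2015) with high probability, and every $f_\omega$ satisfies their conditions on the link. Our Theorem 3 therefore contradicts that statement whenever $k_\omega(C\lambda)/s\to\infty$. The gap is in their Lemma 6. Its proof bounds

$$\frac1n\sum_{i=1}^n\epsilon_i\big[f'(x_i^\top\beta)-f'(x_i^\top\beta^*)\big]\,x_i^\top(\beta-\beta^*)$$

for one fixed $\beta$, and the bound is then applied to the data-dependent $\widehat\beta$. Their inference results assume a bounded $f''$ and a well-conditioned sub-Gaussian design. In that setting, for $d\ge n$, our Theorem 1 supplies the estimation bound that those results use.

The analyses of Loh and Wainwright (2015), Mei et al. (2018) and Elsener and van de Geer (2019) rest on a uniform bound for the gradient in the direction $\beta-\beta^*$. In Mei et al., this bound grows linearly with a Lipschitz constant of the directional gradient. We use the stationarity equation on each active coordinate, which forces $\widehat\beta$ to be exactly sparse. This device is familiar for the Lasso (Zhang and Huang, 2008; Bickel, Ritov and Tsybakov, 2009). It allows us to chain over low-dimensional balls, where very fine nets are affordable. As a result, the Lipschitz constant of $f'$ enters only through the square root of its logarithm.

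The lower bound also draws on classical ideas. Lacunary series are the standard extremal examples for Fernique's integral (Marcus and Pisier, 1981). Our tilted measures are Riesz products (Zygmund, 1959). The near uniformity of a wide Gaussian modulo a lattice is the smoothing principle of Micciancio and Regev (2007). These tools can show that the gradient is large somewhere, but that does not produce a stationary point. The additional step here is to steer the whole gradient vector across scales and finish inside a well.

The term $R_\omega(s)$ is a cost of the square loss and is not information-theoretic. Let $F'=f$. The gradient of the convex matching loss $n^{-1}\sum_i[F(x_i^\top\beta)-y_ix_i^\top\beta]$ of Auer et al. (1996) has the noise term $-X^\top\epsilon/n$, which does not depend on $\beta$. The usual Lasso argument therefore gives the optimal rate for that loss, whatever the modulus.

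## 5 Examples

The table follows from (1.3) by direct integration. We write $\ell=\log(1/h)$. In the last three rows the modulus is specified up to constants as $h\to0$.

| $\omega(h)$ | Order of $R_\omega(s)$ | Does (1.5) hold? |
|---|---|---|
| $\min\{1,Mh^\alpha\}$, $M\ge1$, $0<\alpha\le1$ | $\min\{1,\sqrt{s\log(eM)/(\alpha n)}\}$ | yes |
| $\ell^{-\gamma}$, $\gamma>1/2$ | $\sqrt{s/n}$ | yes |
| $\ell^{-1/2}(\log\ell)^{-\nu}$, $0\le\nu<1$ | $\sqrt{s/n}\,\log^{1-\nu}(n/s)$ | exactly when $\nu\ge1/2$ |
| $\ell^{-\gamma}$, $0<\gamma<1/2$ | $(s/n)^\gamma$ | no |

The third row locates the threshold. In that row each scale contributes only $O(\sqrt{s/n})$, so the lower bound has to combine many scales.

**Standard tuning.** Take the last row and $\lambda\asymp\sqrt{\log d/n}$. Then $k_\omega(\lambda)\asymp n(\log d)^{-1/(1-2\gamma)}$. By Theorems 1 and 3, the worst-case error is of order

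$$\sqrt{s\log d/n}+(\log d)^{-\gamma/(1-2\gamma)}.$$

The choice $\gamma=1/4$, $s=1$, $d=n$ gives the example of §1.1. The corresponding local minimizer has order $n/\log^2n$ false positives.

**Arbitrarily slow rates.** Given $r_n\to0$, take a modulus with $\omega(e^{-n})\ge\sqrt{r_n}$ for large $n$. Since $R_\omega(1)\ge\omega(e^{-n})$, Theorem 4(ii) gives a fixed link whose worst-case error exceeds $r_n$ for all large $n$, with $s=1$ and $d=n$. Continuity of $f'$ alone therefore guarantees no rate.

## 6 Proof of the Main Results

We first prove the upper bound and then construct the local minimizers. Scalar functions act on vectors entrywise, and $\circ$ denotes the entrywise product. We take $n$ large enough throughout. We use the following standard facts.

* The singular values of an $n\times k$ standard Gaussian matrix lie in $[\sqrt n-\sqrt k-t,\sqrt n+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35).
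* The unit ball and the unit sphere of $\mathbb R^k$ have $\varepsilon$-nets of size at most $(1+2/\varepsilon)^k$.
* If the increments of one centered Gaussian process are dominated in $L^2$ by those of another, then so is its expected supremum. A supremum exceeds its mean by $t$ with probability at most $e^{-t^2/(2v)}$, where $v$ is the largest variance (Adler and Taylor, 2007, Theorems 2.2.3 and 2.1.1).
* If $\zeta_i$ are independent random signs and $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$, then $\mathbb E\sup_t|\sum_i\zeta_i\varphi_i(t_i)|\le2\,\mathbb E\sup_t|\sum_i\zeta_it_i|$, where $t$ ranges over any bounded set (Ledoux and Talagrand, 1991, Theorem 4.12).

### 6.1 Proof of Theorem 1

Fix a set $S\supset\operatorname{supp}(\beta^*)$ of size $s$. We decompose the gradient as

$$\nabla L(\beta)=\frac1nX^\top\big[\{f(X\beta)-f(X\beta^*)\}\circ f'(X\beta)\big]-Z(\beta),\qquad Z(\beta)=\frac1nX^\top\big[\epsilon\circ f'(X\beta)\big].$$

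The following lemma, proved in §A.1, controls $Z$ uniformly over sparse vectors.

**Lemma 5.** With probability at least $1-C/n$, we have $\|\epsilon\|_n\le2$ and

$$\|Z_I(\beta)\|_2\le C\big[\sqrt{k\log d/n}+R_\omega(k)\big]$$

for all $I\supset S$ with $k=|I|\le2m$ and all $\beta$ supported on $I$ with $\|\beta-\beta^*\|_2\le n$.

*Proof of Theorem 1.* We work on the event of Lemma 5. Let $\widehat\beta$ be a stationary point with support $\widehat S$. Put $\delta=\widehat\beta-\beta^*$ and $P=\|X\delta\|_n$. Taking the inner product of the stationarity condition with $\delta$ gives

$$a^2P^2+\lambda\|\delta_{S^c}\|_1\le\langle Z(\widehat\beta),\delta\rangle+\lambda\|\delta_S\|_1. \tag{6.1}$$

Moreover, $|\nabla_jL(\widehat\beta)|=\lambda$ for $j\in\widehat S$. Hence every $M\subset\widehat S$ with $|M|\le2m$ satisfies

$$\lambda\sqrt{|M|}\le\|Z_M(\widehat\beta)\|_2+\kappa^{-1/2}b^2P. \tag{6.2}$$

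We also have the crude bounds $\langle Z(\widehat\beta),\delta\rangle\le2bP$ and $\|Z_M(\widehat\beta)\|_2\le2b\kappa^{-1/2}$ for any set $M$ of size at most $2m$.

We first show that $|\widehat S|<m$. Split $S^c$ into blocks $B_1,B_2,\dots$ of size $m$, in decreasing order of $|\delta_j|$. Then $\sum_{l\ge2}\|\delta_{B_l}\|_2\le\|\delta_{S^c}\|_1/\sqrt m$, so Assumption 1 gives

$$\sqrt\kappa\,\|\delta_{S\cup B_1}\|_2\le P+(\kappa m)^{-1/2}\|\delta_{S^c}\|_1 .$$

For small $c$ we have $s\le\kappa^2m$, and therefore $\|\delta_S\|_1\le\sqrt{s/\kappa}\,P+\|\delta_{S^c}\|_1$. Substituting into (6.1) yields

$$P\le C(1+\lambda\sqrt s). \tag{6.3}$$

If $|\widehat S|\ge m$, then (6.2) and (6.3) give $\lambda\sqrt m\le C(1+\lambda\sqrt s)$. This is impossible, because our hypotheses make $\lambda\sqrt m$ and $m/s$ larger than any prescribed constant.

Thus $I=S\cup\widehat S$ has size $k\le2m$, and $P\asymp\|\delta\|_2$. Set

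$$\Gamma=\sqrt{k\log d/n}+R_\omega(k)+\lambda\sqrt s .$$

We claim that $\|Z_I(\widehat\beta)\|_2\le C\Gamma$. If $\lambda\sqrt s>1$, this follows from the crude bound. Otherwise (6.3) gives $\|\delta\|_2\le n$, and Lemma 5 applies. Now (6.1) gives $\|\delta\|_2\le C\Gamma$. Then (6.2) with $M=\widehat S$ gives

$$\lambda\sqrt k\le C_0\Gamma \tag{6.4}$$

for a constant $C_0=C_0(a,b,\kappa)$.

Put $c_0=1/(4C_0)$ and require $\lambda\ge c_0^{-1}\sqrt{\log d/n}$. There are two cases.

* If $k>k_\omega(c_0\lambda)$, then $\Gamma\le2c_0\lambda\sqrt k+\lambda\sqrt s$. By (6.4), $k\le4C_0^2s$ and $\Gamma\le2\lambda\sqrt s$.
* If $k\le k_\omega(c_0\lambda)$, then (2.1) gives $\Gamma\le2c_0\lambda\sqrt{k_\omega(c_0\lambda)}+\lambda\sqrt s$.

In both cases $k\le C\bar s$ and $\|\delta\|_2\le C\lambda\sqrt{\bar s}$. Finally, $\|\delta\|_1\le\sqrt k\|\delta\|_2$. $\square$

### 6.2 Proof of Theorem 2

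The lemmas of this subsection are proved in §A.2. The first relates the amplitudes in (2.2) to $J_\omega$.

**Lemma 6.** We have $f_\omega\in\mathcal F_\omega$ and $\sum_jA_j\le(b-a)/4$. For every $t>0$,

$$J_\omega(t)\le5+\frac{16}{b-a}\sum_{j\ge1}A_j\min\{4^j,t\}.$$

*Proof of Theorem 2.* Let $I=\operatorname{supp}(\beta^\circ)$. Until the last step we restrict $\phi$ to $\mathbb R^I\cong\mathbb R^k$, and $X$ denotes the corresponding $n\times k$ submatrix, with rows $x_i$. Let $\Delta$ be the left side of (3.1). Since $R_\omega\le1$,

$$\sqrt{k\log n/n}\le\Delta\le c. \tag{6.5}$$

With probability at least $1-C/n$,

$$\|\epsilon\|_n\le2\qquad\text{and}\qquad\tfrac12\|v\|_2\le\|Xv\|_n\le2\|v\|_2\ \text{ for all }v\in\mathbb R^k. \tag{6.6}$$

**Step 1: a tree of candidates.** Define

$$N_j=h_j^{-(k-1)/4},\qquad\tau_j=\min\big\{1,\sqrt{(\log N_j)/n}\big\}.$$

Let $K$ be a large constant, fixed in Step 2. Let $j_0$ be the first index for which

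$$h_j\le n^{-40}\qquad\text{and}\qquad\tau_j\ge K\Delta. \tag{6.7}$$

This index exists when $c\le1/K$, and (6.7) holds for all $j\ge j_0$.

Choose an orthonormal basis $e_1,\dots,e_{k-1}$ of the orthogonal complement of $\beta^\circ$ in $\mathbb R^k$. The grid

$$\mathcal P_j=\Big\{h_j^{3/4}\sum_{l=1}^{k-1}z_le_l:\ z_l\in\{0,1,\dots,h_j^{-1/4}-1\}\Big\}$$

has $N_j$ points. They have norm at most $\sqrt{kh_j}$ and mutual distances at least $h_j^{3/4}$. Put $\mathcal T_{j_0-1}=\{\beta^\circ\}$ and $\mathcal T_j=\mathcal T_{j-1}+\mathcal P_j$. For $p\in\mathcal T_{j-1}$, we call the points of $p+\mathcal P_j$ its *children*. The tree is deterministic.

Let $\mathcal B$ be the closed ball of radius $n^{-10}$ around $\beta^\circ$. It contains the ball of radius $h_j$ around each point of $\mathcal T_j$, for every $j\ge j_0$. Signs are constant on $\mathcal B$, so $\|\cdot\|_1$ is linear there.

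**Step 2: the effect of one scale.** Let $f_j$ be the series (2.2) truncated after its $j$th sine term, and put

$$\phi_j(\beta)=\tfrac12\|y-f_j(X\beta)\|_n^2+\lambda\|\beta\|_1 .$$

The data $y$ are still generated by $f_\omega$. For $\theta\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ and $z\in\mathbb R^k$, define

$$G(\theta)=\frac1n\sum_{i=1}^n\epsilon_i\cos(\theta_i)\,x_i,\qquad U(\theta,z)=\frac1n\sum_{i=1}^n\epsilon_i\big[\sin\theta_i-\sin(\theta_i+x_i^\top z)\big].$$

**Lemma 7.** There is a constant $C_1$, independent of $K$, such that the following holds on the event (6.6). Let $j\ge j_0$, let $p'$ be a child of $p\in\mathcal T_{j-1}$, and put $\theta=Xp'/h_j$. Then

$$\big\|\nabla\phi_j(p')-\nabla\phi_{j-1}(p)+A_jG(\theta)\big\|_2\le C_1A_j\Delta+h_j^{1/3}. \tag{6.8}$$

Moreover, for every unit vector $z$,

$$\frac{\phi(p'+h_jz)-\phi(p')}{h_j}\ge A_jU(\theta,z)-\|\nabla\phi_{j-1}(p)\|_2-C_1A_j\Delta-h_j^{1/3}. \tag{6.9}$$

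We fix $K=\max\{1200,100C_1\}$, so that $C_1\Delta\le\tau_j/100$ for $j\ge j_0$. The next lemma shows that every node has children of both kinds described in §2.2.

**Lemma 8.** With probability at least $1-C/n$, the following hold for all $j\ge j_0$ and all $p\in\mathcal T_{j-1}$.

(a) Some child $p'$ of $p$ satisfies $\min_{\|z\|_2=1}U(Xp'/h_j,z)\ge\tau_j/9$.

(b) For each unit vector $w$, some child $p'$ of $p$ satisfies $\|G(Xp'/h_j)-\tau_jw/10\|_2\le\tau_j/40$.

**Step 3: descending the tree.** We choose nodes $p_j\in\mathcal T_j$, starting from $p_{j_0-1}=\beta^\circ$, and write $v_j=\nabla\phi_j(p_j)$.

We first bound the initial gradient. Given $X$ as in (6.6), each coordinate of $n^{-1}X^\top[\epsilon\circ f'_{j_0-1}(X\beta^\circ)]$ is centered Gaussian with variance at most $4b^2/n$. This vector therefore has norm at most $4b\sqrt{k\log n/n}$ with probability at least $1-2/n$. The rest of the loss gradient has norm at most $C(\|\beta^\circ-\beta^*\|_2+h_{j_0})$, and the penalty contributes $\lambda\sqrt k$. By (6.5),

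$$\|v_{j_0-1}\|_2\le C\Delta. \tag{6.10}$$

We work on the intersection of (6.6), (6.10) and the event of Lemma 8. Suppose that $p_{j-1}$ has been chosen.

*Case 1: $\|v_{j-1}\|_2<A_j\tau_j/10-h_j^{1/3}$.* Take the child $p'$ from Lemma 8(a). Since $1/9-1/100>1/10$, inequality (6.9) shows that $\phi>\phi(p')$ on the sphere of radius $h_j$ around $p'$. A minimizer of $\phi$ over the enclosed ball is therefore an interior point. It is a local minimizer on $\mathbb R^I$, and we stop.

*Case 2: $\|v_{j-1}\|_2\ge A_j\tau_j/10-h_j^{1/3}$.* Write $v_{j-1}=\|v_{j-1}\|_2\,w$ with $w$ a unit vector, and let $p_j$ be the child from Lemma 8(b). By (6.8),

$$\begin{aligned}\|v_j\|_2&\le\big|\|v_{j-1}\|_2-A_j\tau_j/10\big|+A_j\tau_j\big(\tfrac1{40}+\tfrac1{100}\big)+h_j^{1/3}\\&\le\|v_{j-1}\|_2-A_j\tau_j/20+3h_j^{1/3}.\end{aligned}$$

Suppose that Case 1 never occurs. Summing the last inequality and using (6.10) gives $\sum_{j\ge j_0}A_j\tau_j\le C\Delta$. For $j<j_0$, one of the conditions in (6.7) fails, so

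$$\tau_j\le\max\big\{K\Delta,\sqrt{10k\log n/n}\big\}\le C\Delta .$$

Hence $\sum_{j\ge1}A_j\tau_j\le C\Delta$. On the other hand, $\log N_j\ge16^jk/12$, so

$$\tau_j\ge\tfrac14\sqrt{k/n}\,\min\big\{4^j,\sqrt{n/k}\big\}.$$

Lemma 6 then gives

$$R_\omega(k)\le5\sqrt{k/n}+C\sum_{j\ge1}A_j\tau_j\le C\Delta .$$

This contradicts (3.1) when $c$ is small. Thus Case 1 occurs, and we obtain a local minimizer $\widehat\beta\in\mathcal B$ of the restricted objective. Breaking ties lexicographically, and setting $\widehat\beta=\beta^\circ$ off the good event, makes it a measurable function of $\epsilon$ and the columns in $I$.

**Step 4: the remaining coordinates.** We return to the full design.

**Lemma 9.** Under Assumption 2, let $I\supset\operatorname{supp}(\beta^*)$ be deterministic, and let $\widehat\beta\in\mathbb R^I$ be a measurable function of $(X_I,\epsilon)$. Outside an event of probability $2/d$, the following holds. If $\widehat\beta$ is a local minimizer of $\phi$ on $\mathbb R^I$ and

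$$\lambda>2b\,\|y-f(X\widehat\beta)\|_n\sqrt{\log d/n},$$

then it is a local minimizer of $\phi$ on $\mathbb R^d$.

Here $\|y-f(X\widehat\beta)\|_n\le2+C\Delta\le3$, so Lemma 9 applies. $\square$

### 6.3 Proof of Theorem 3

Let $c_2\le1$ be the constant in (3.1), and let $C_2\ge2/c_2$.

Suppose first that $k_\omega(C_2\lambda)\ge2s$. Put $k=\lfloor k_\omega(C_2\lambda)\rfloor$, so that $2s\le k\le\lambda^{-2}\le d$. Choose $I\supset\operatorname{supp}(\beta^*)$ of size $k$, and let $\beta^\circ=\beta^*+\lambda\xi$. Here $\xi$ is a sign vector supported on $I$ that agrees with the signs of the nonzero entries of $\beta^*$. By (2.1), the left side of (3.1) equals $2\lambda\sqrt k\le c_2R_\omega(k)$. Theorem 2 gives a local minimizer with support $I$, with $\ell_2$-error at least $\lambda\sqrt k/2$ and $\ell_1$-error at least $\lambda k/2$.

Suppose next that $k_\omega(C_2\lambda)<2s$. Let $S=\operatorname{supp}(\beta^*)$, and let $\widehat\beta$ minimize $\phi$ over $\mathbb R^S$. Condition on an $X_S$ that satisfies the design bounds in (6.6). For $\delta\in\mathbb R^S$, write $D(\delta)=f(X\beta^*+X\delta)-f(X\beta^*)$. Then

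$$\phi(\beta^*+\delta)-\phi(\beta^*)=\tfrac12\|D(\delta)\|_n^2-\langle\epsilon,D(\delta)\rangle_n+\lambda\big(\|\beta^*+\delta\|_1-\|\beta^*\|_1\big). \tag{6.11}$$

The increments of the Gaussian process $\langle\epsilon,D(\delta)\rangle_n$ are dominated by those of $b\langle\epsilon,X\delta\rangle_n$. By Gaussian comparison and concentration, for each fixed $t>0$, with probability at least $1-C/n$,

$$\sup_{\|\delta\|_1\le t}|\langle\epsilon,D(\delta)\rangle_n|\le Ct\sqrt{\log n/n}\le\lambda t/4 .$$

We apply this with $t_1=\lambda s/(4b^2)$ and with $t_1/10$. At $\delta=-(t_1/s)\operatorname{sign}(\beta^*)$, the right side of (6.11) is at most

$$2b^2t_1^2/s+\lambda t_1/4-\lambda t_1=-\lambda t_1/4 .$$

For $\|\delta\|_1\le t_1/10$, it is at least $-\lambda t_1/8$. Therefore $\widehat\delta=\widehat\beta-\beta^*$ satisfies $\|\widehat\delta\|_1>t_1/10$, and so $\|\widehat\delta\|_2>t_1/(10\sqrt s)$. These are the required bounds in this case.

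It remains to check local minimality on $\mathbb R^d$. On the event $\|\epsilon\|_n\le2$, equation (6.11) gives

$$\tfrac12\|D(\widehat\delta)\|_n^2\le2\|D(\widehat\delta)\|_n+\lambda\sqrt s\,\|\widehat\delta\|_2 .$$

Since $\|D(\widehat\delta)\|_n\ge a\|\widehat\delta\|_2/2$, it follows that $\|y-f(X\widehat\beta)\|_n\le C(1+\lambda\sqrt s)$. The assumptions on $\lambda$ and $s$ now imply the condition of Lemma 9. $\square$

### 6.4 Proof of Theorem 4

For (i), a Gaussian design satisfies Assumption 1 with an absolute constant $\kappa$, with probability at least $1-C/n$. The choice of $\lambda$ ensures that $R_\omega(s)<c\lambda\sqrt s$. Thus $k_\omega(c\lambda)\le s$, and Theorem 1 applies.

For (ii), either $R_\omega(s)<C\lambda\sqrt s$, or $s\le k_\omega(C\lambda)$. In the second case (2.1) gives $R_\omega(s)\le C\lambda\sqrt{k_\omega(C\lambda)}$. In both cases $\lambda\sqrt{s+k_\omega(C\lambda)}\ge cr$, and Theorem 3 applies.

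For (iii), the ratio equals $1+J_\omega(\sqrt{n/s})/\sqrt{\log d}$. For given $n$ it is largest at $s=1$ and $d=n$. Since $J_\omega$ is nondecreasing, the boundedness of $J_\omega(\sqrt n)/\sqrt{\log n}$ is equivalent to (1.5). $\square$

## 7 Conclusion

Under Gaussian design, the worst-case error of the stationary points of (1.2) is determined by a truncated Fernique integral of the modulus of $f'$. The optimal rate holds for all links of Hölder regularity and well beyond. It can fail for links that are only continuously differentiable, and the failure occurs at local minimizers.

Our results assume $d\ge n$ and $\lambda\ge C\sqrt{\log d/n}$. They describe which points a descent method can stop at. They do not determine which of these points is reached from a particular initialization.

## A Proof of Auxiliary Results

### A.1 Proof of Auxiliary Results for the Upper Bound

*Proof of Lemma 5.* Since $\mathbb Ee^{\epsilon_i^2/4}\le\sqrt2$, we have $\|\epsilon\|_n\le2$ except with probability $(\sqrt2/e)^n$.

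Fix $k$ and put $\rho_j=e^{-4^j}$. Let $j_1$ be the least integer with $4^{j_1}\ge\log d$. Let $j_2$ be the least integer $j\ge j_1$ with $4^j\ge n/k$.

For each $I$ of size $k$, take a Euclidean net of radius $\sqrt{\kappa/n}\,\rho_j/2$ in the ball $\{\beta\in\mathbb R^I:\|\beta-\beta^*\|_2\le n\}$. Let $\pi_j$ be the nearest-point map to this net. Assumption 1 gives $\|X(\beta-\pi_j\beta)\|_\infty\le\rho_j/2$. Also take a $1/2$-net $\mathcal W_I$ of the unit sphere of $\mathbb R^I$, so that $\|v\|_2\le2\max_{w\in\mathcal W_I}\langle w,v\rangle$ for $v\in\mathbb R^I$.

Because $d\ge n$, for $j\ge j_1$ the number of tuples $(I,w,\pi_j\beta,\pi_{j+1}\beta)$ is at most $\exp(Ck4^j)$. For each tuple, the variable $\langle w,Z(\pi_{j+1}\beta)-Z(\pi_j\beta)\rangle$ is sub-Gaussian with variance proxy at most $(b-a)^2\omega(\rho_j)^2/(\kappa n)$. Likewise, $\langle w,Z(\pi_{j_1}\beta)\rangle$ has variance proxy at most $b^2/(\kappa n)$. A union bound gives

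$$\|Z_I(\pi_{j_1}\beta)\|_2\le C\sqrt{k\log d/n},\qquad\|Z_I(\pi_{j+1}\beta)-Z_I(\pi_j\beta)\|_2\le C\sqrt{k/n}\;2^j\omega(\rho_j)$$

for all $k,I,\beta$ and $j\ge j_1$. The failure probability is at most $C\sum_{k\ge1}\sum_{j\ge j_1}e^{-2k4^j}\le C/n$.

By monotonicity, $2^j\omega(\rho_j)\le2\int_{2^{j-1}}^{2^j}\omega(e^{-u^2})\,du$. The increments with $j_1\le j<j_2$ therefore sum to at most $CR_\omega(k)$. Finally, on the event $\|\epsilon\|_n\le2$,

$$\|Z_I(\beta)-Z_I(\pi_{j_2}\beta)\|_2\le C\omega(\rho_{j_2})\le C\omega(e^{-n/k})\le CR_\omega(k).\qquad\square$$

### A.2 Proof of Auxiliary Results for the Lower Bound

*Proof of Lemma 6.* Put $c_*=(b-a)/4$. By telescoping, $\sum_{j\ge i}A_j\le c_*\omega(h_i)$ for every $i\ge1$. Thus the differentiated series converges uniformly, and $f_\omega'\in[a,b]$. For $h>0$,

$$|f_\omega'(t+h)-f_\omega'(t)|\le2\sum_{j:\,h_j\le h}A_j+h\sum_{j:\,h_j>h}A_j/h_j .$$

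The first term is at most $2c_*\omega(h)$. In the second, $A_j\le c_*\omega(h_j)$. If $A_j>0$, then

$$h_j^{-1/2}\le\omega(h_j)/h_j\le h_j^{-1}.$$

Since $h_{j+1}=h_j^{16}$, the ratio $\omega(h_j)/h_j$ at least doubles from one such index to the next. By concavity it is at most $\omega(h)/h$ when $h_j>h$. The second term is therefore also at most $2c_*\omega(h)$. This proves $f_\omega\in\mathcal F_\omega$.

Write $\omega_j=\omega(h_j)-\omega(h_{j+1})$. If $4^i\le u<4^{i+1}$ with $i\ge1$, then $\omega(e^{-u^2})\le\omega(h_i)=\sum_{j\ge i}\omega_j$. Integrating gives

$$J_\omega(t)\le4+\sum_{j\ge1}\omega_j\min\{4^{j+1},t\}.$$

The claim follows from $\omega_j\le A_j/c_*+h_j^{1/2}$ and $\sum_j4^{j+1}h_j^{1/2}\le1$. $\square$

*Proof of Lemma 7.* The truncated links satisfy

$$a\le f_j'\le b,\qquad|f_j''|\le b/h_j,\qquad|f-f_j|\le bh_{j+1}.$$

Put $r_j(\beta)=f(X\beta^*)-f_j(X\beta)$, so that $y-f_j(X\beta)=\epsilon+r_j(\beta)$. By (6.5) and (6.6), $\|r_j(\beta)\|_n\le C\Delta$ for $\beta\in\mathcal B$ and $j\ge j_0-1$. In particular, every residual has absolute value at most $C\sqrt n$.

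On $\mathcal B$, the Hessian of $\phi_{j-1}$ is

$$\frac1n\sum_{i=1}^n\Big[f_{j-1}'(x_i^\top\beta)^2-\{y_i-f_{j-1}(x_i^\top\beta)\}f_{j-1}''(x_i^\top\beta)\Big]x_ix_i^\top .$$

Its norm is at most $C\sqrt n/h_{j-1}=C\sqrt n\,h_j^{-1/16}$. Every $\beta$ with $\|\beta-p'\|_2\le h_j$ is within $2\sqrt{nh_j}$ of $p$. Since $n\le h_j^{-1/40}$, such a point satisfies

$$\|\nabla\phi_{j-1}(\beta)-\nabla\phi_{j-1}(p)\|_2\le Cnh_j^{7/16}\le Ch_j^{2/5}. \tag{A.1}$$

At $\beta=p'$ we have the identity

$$\nabla\phi_j-\nabla\phi_{j-1}+A_jG(\theta)=-\frac{A_j}nX^\top[r_j\circ\cos\theta]+\frac{A_jh_j}nX^\top\big[\sin\theta\circ f'_{j-1}(Xp')\big].$$

The right side has norm at most $C(A_j\Delta+h_j)$. Together with (A.1), this proves (6.8).

For (6.9), let $V=(f-f_{j-1})(X\beta)$. Its entries differ from those of $A_jh_j\sin(X\beta/h_j)$ by at most $bh_{j+1}\le bh_j^2$. Hence, uniformly on $\mathcal B$,

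$$\begin{aligned}\phi(\beta)-\phi_{j-1}(\beta)&=-\langle\epsilon+r_{j-1}(\beta),V\rangle_n+\tfrac12\|V\|_n^2\\&=-A_jh_j\langle\epsilon,\sin(X\beta/h_j)\rangle_n+O(A_jh_j\Delta+h_j^2).\end{aligned}$$

From $p'$ to $p'+h_jz$, the leading term increases by $A_jh_jU(\theta,z)$. By (A.1), $\phi_{j-1}$ decreases by at most $h_j(\|\nabla\phi_{j-1}(p)\|_2+Ch_j^{2/5})$. This proves (6.9). $\square$

*Proof of Lemma 8.* Write $X=\widetilde X+E$, where $\widetilde X$ and $E$ are independent, with i.i.d. entries of laws $N(0,1-n^{-4})$ and $N(0,n^{-4})$. Define $\widetilde G$ and $\widetilde U$ as $G$ and $U$, with the rows $\widetilde x_i$ in place of $x_i$. We use $(\widetilde X,\epsilon)$ to define target sets of phase vectors, and $E$ to show that these sets are hit.

With probability at least $1-C/n$, we have $\|\epsilon\|_n\le2$, $\|\widetilde X\|_{\rm op}\le2\sqrt n$ and $\|E\|_{\rm op}\le2n^{-3/2}$. On this event, for all $\theta$ and all unit vectors $z$,

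$$\|G(\theta)-\widetilde G(\theta)\|_2\le4n^{-2},\qquad|U(\theta,z)-\widetilde U(\theta,z)|\le4n^{-2}. \tag{A.2}$$

With probability at least $1-C/n$, we also have

$$\frac1n\sum_{i=1}^n\epsilon_i^2\|\widetilde x_i\|_2^2\le2k,\qquad\min_{\|z\|_2=1}\frac1n\sum_{i=1}^n|\epsilon_i|\big[1-\cos(\widetilde x_i^\top z)\big]\ge\frac14. \tag{A.3}$$

The first bound follows from Chebyshev's inequality. In the second, each summand is at most $2|\epsilon_i|$ and has mean $\sqrt{2/\pi}\,(1-e^{-(1-n^{-4})/2})\ge0.3$. For fixed $z$, the average is thus at least $0.27$ except with probability exponentially small in $n$. The average is 4-Lipschitz in $z$ on the preceding event. Since $k/n$ is small, a union bound over a $0.005$-net proves (A.3).

We now condition on $(\widetilde X,\epsilon)$ satisfying (A.3). Fix $j\ge j_0$ and abbreviate $h=h_j$, $N=N_j$ and $\tau=\tau_j$.

**The target sets.** Let $\mu$ be the uniform distribution on $\mathbb T^n$. Let $\mathcal W$ be a $1/8$-net of the unit sphere, of size at most $17^k$. For $w\in\mathcal W$, define

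$$\mathcal A_0=\Big\{\theta:\min_{\|z\|_2=1}\widetilde U(\theta,z)\ge\frac\tau8-12\sqrt{k/n}\Big\},\qquad\mathcal A_w=\Big\{\theta:\Big\|\widetilde G(\theta)-\frac{\tau w}{10}\Big\|_2\le2\sqrt{k/n}\Big\}.$$

We claim that each of these sets $\mathcal A$ satisfies

$$\mu(\mathcal A)\ge\tfrac14N^{-1/2}. \tag{A.4}$$

For $\mathcal A_0$, let $Q$ have density $\prod_i[1+\tau\operatorname{sign}(\epsilon_i)\sin\theta_i]$ with respect to $\mu$. By (A.3), every unit vector $z$ satisfies

$$\mathbb E_Q\widetilde U(\theta,z)=\frac\tau{2n}\sum_{i=1}^n|\epsilon_i|\big[1-\cos(\widetilde x_i^\top z)\big]\ge\frac\tau8 .$$

The $i$th summand of $n\widetilde U$ is a 1-Lipschitz function of $\epsilon_i\widetilde x_i^\top z$ that vanishes at zero. Symmetrization and contraction give

$$\mathbb E_Q\sup_{\|z\|_2=1}\big|\widetilde U-\mathbb E_Q\widetilde U\big|\le4\,\mathbb E_\zeta\Big\|\frac1n\sum_{i=1}^n\zeta_i\epsilon_i\widetilde x_i\Big\|_2\le4\sqrt{2k/n}.$$

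By Markov's inequality, $Q(\mathcal A_0)\ge1/2$.

For $\mathcal A_w$, consider the compact convex set $\{(2n)^{-1}\sum_it_i\epsilon_i\widetilde x_i:|t_i|\le\tau\}$. Its support function at a unit vector $z$ is $\tau(2n)^{-1}\sum_i|\epsilon_i\widetilde x_i^\top z|$. This is at least $\tau/8$, by (A.3) and $|u|\ge1-\cos u$. The set therefore contains $\tau w/10$. Choose the corresponding $t_i$, and let $Q$ have density $\prod_i(1+t_i\cos\theta_i)$. Then

$$\mathbb E_Q\widetilde G=\tau w/10,\qquad\mathbb E_Q\|\widetilde G-\tau w/10\|_2^2\le2k/n,$$

so $Q(\mathcal A_w)\ge1/2$.

In both cases the squared $L^2(\mu)$-norm of the density is at most $(1+\tau^2/2)^n\le N^{1/2}$. The Cauchy–Schwarz inequality gives (A.4).

**Pairwise independence.** Let $p'=\beta^\circ+q'$ and $p''=\beta^\circ+q''$ be distinct children of the same node. Both $q'$ and $q''$ are orthogonal to $\beta^\circ$ and have norm at most $\|\beta^\circ\|_2$. For integers $l',l''$, put $g=l'p'+l''p''$. By orthogonality,

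$$|l'|\,\|q'-q''\|_2\le\|l'q'+l''q''\|_2+|l'+l''|\,\|q''\|_2\le2\|g\|_2 .$$

The same bound holds for $l''$. Thus $\|g\|_2\ge h^{3/4}l/2$, where $l=\max\{|l'|,|l''|\}$.

Consider the conditional law of $(x_i^\top p'/h,\ x_i^\top p''/h)$ on $\mathbb T^2$. Its Fourier coefficient at $(l',l'')$ has absolute value

$$\exp\Big(-\frac{\|g\|_2^2}{2n^4h^2}\Big)\le\exp\big(-h^{-2/5}l^2/8\big),$$

where we used $n^4\le h^{-1/10}$. Summing over the nonzero frequencies, its density differs from one by at most $C\exp(-h^{-2/5}/8)$.

The rows are conditionally independent, and $\log N\le n\log(1/h)\le h^{-1/40}\log(1/h)$. Hence, for large $n$, the conditional density of $(Xp'/h,Xp''/h)$ with respect to $\mu\otimes\mu$ lies in $[1-1/N,\,1+1/N]$.

**Hitting the targets.** Fix a node $p\in\mathcal T_{j-1}$ and a target set $\mathcal A$. Let $H$ be the number of children $p'$ of $p$ with $Xp'/h\in\mathcal A$. The density bound gives

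$$\mathbb EH\ge(N-1)\mu(\mathcal A),\qquad\mathbb EH^2\le\mathbb EH+(1+1/N)N^2\mu(\mathcal A)^2 .$$

By Chebyshev's inequality and (A.4), $\mathbb P(H=0)\le CN^{-1/2}$.

The number of nodes in $\mathcal T_{j-1}$ is at most $\prod_{i<j}N_i\le N^{1/15}$. Since $N\ge n^{5k}$, the number of targets is at most $17^k+1\le N^{1/10}$. The probability that some node at this level misses some target is therefore at most $CN_j^{-1/3}$. The sum of these bounds over $j\ge j_0$ is at most $C/n$.

Finally, $\tau\ge1200\sqrt{k/n}$ by (6.5) and (6.7). In view of (A.2), a child whose phase vector lies in $\mathcal A_0$ satisfies (a). For a unit vector $w$, take $w'\in\mathcal W$ with $\|w-w'\|_2\le1/8$. A child whose phase vector lies in $\mathcal A_{w'}$ satisfies (b). $\square$

*Proof of Lemma 9.* Condition on $(X_I,\epsilon)$, which determines $y$ and $\widehat\beta$. For $l\notin I$, the derivative $\nabla_lL(\widehat\beta)$ is centered Gaussian with variance at most $b^2\|y-f(X\widehat\beta)\|_n^2/n$. Except with probability $2/d$, each of these derivatives is at most $2\sqrt{\log d}$ standard deviations from zero.

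The condition on $\lambda$ then gives $\|\nabla_{I^c}L(\widehat\beta)\|_\infty<\lambda$. Since $\nabla L$ is continuous, this inequality holds on a ball around $\widehat\beta$. For $\beta$ in this ball, the mean value theorem gives $\phi(\beta)\ge\phi(\beta_I)$, where $\beta_I$ is $\beta$ with its entries outside $I$ set to zero. If the ball is small enough, then $\phi(\beta_I)\ge\phi(\widehat\beta)$. $\square$
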